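\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Interlacing for a Shorter and Simpler Analysis of\\ Randomized Block Krylov Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Musco and Musco \cite{MM} proved that randomized Block Krylov Iteration finds an $\epsilon$-accurate partial singular value decomposition of any $n\times d$ matrix in $O(\log d/\sqrt{\epsilon})$ iterations, and that Simultaneous Iteration does so in $O(\log d/\epsilon)$. Their theorem controls the Frobenius norm error, the spectral norm error, and the variance captured by each returned vector. Short proofs have been available for parts of it.

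We give a short proof of the whole theorem. One dimension count, the one behind Cauchy interlacing, bounds every approximate singular value from below. Each of the three guarantees then follows in a few lines of scalar arithmetic. The argument treats both algorithms at once, uses block size exactly $k$, and gives the stated iteration counts for every $\epsilon\in(0,1)$.
\end{abstract}

\section{Introduction}

Let $\bv{A}\in\R^{n\times d}$ have rank $r$ and singular value decomposition $\sum_{j\le r}\sigma_j\bv{u}_j\bv{v}_j^T$, where $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_j=0$ for $j>r$. The first $k$ terms form its best rank $k$ approximation $\bv{A}_k$. An approximate partial SVD is a matrix $\bv{Z}=[\bv{z}_1,\dots,\bv{z}_k]$ whose orthonormal columns can stand in for $\bv{u}_1,\dots,\bv{u}_k$. There are three standard ways to measure its quality:
\begin{align}
&\text{Frobenius Norm Error:} && \norm{\bv{A}-\bv{ZZ}^T\bv{A}}_F\le(1+\epsilon)\norm{\bv{A}-\bv{A}_k}_F,\label{frob}\\
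&\text{Spectral Norm Error:} && \norm{\bv{A}-\bv{ZZ}^T\bv{A}}_2\le(1+\epsilon)\norm{\bv{A}-\bv{A}_k}_2,\label{spec}\\
&\text{Per Vector Error:} && \left|\sigma_i^2-\bv{z}_i^T\bv{AA}^T\bv{z}_i\right|\le\epsilon\sigma_{k+1}^2\quad\text{for all } i\le k.\label{vec}
\end{align}
The goal is to reach all three in a number of iterations that does not depend on the gaps between singular values.

\subsection{Prior Work}

Gap independent spectral norm bounds for randomized Simultaneous Iteration go back to \cite{RST,HMT}. Musco and Musco \cite{MM} introduced \eqref{vec} and established all three guarantees, both for that method and for the faster Block Krylov Iteration. Recent analyses of small block methods \cite{MMM,CEMMR} work by reduction to their theorem.

Later arguments recover parts of the result. Liberty \cite{Lib} gives a one page proof of \eqref{spec} for Simultaneous Iteration. Wang, Zhang, and Zhang \cite{WZZ} show that the Krylov space contains some $k$ dimensional subspace satisfying \eqref{spec}. Tropp and Webber \cite{TW} obtain explicit spectral norm bounds when the block size exceeds the target rank. For the full statement, the simplest proof we are aware of is still the original.

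\section{Our Results}

\subsection{The Algorithms}

We analyze the two algorithms of \cite{MM} without change. Both draw $\bv{\Pi}\sim\mathcal{N}(0,1)^{d\times k}$ and form a matrix $\bv{K}$:
\begin{align*}
&\text{Algorithm 1 (Simultaneous Iteration):} && \bv{K}=(\bv{AA}^T)^q\bv{A\Pi},\\
&\text{Algorithm 2 (Block Krylov Iteration):} && \bv{K}=\left[\bv{A\Pi},\,(\bv{AA}^T)\bv{A\Pi},\,\dots,\,(\bv{AA}^T)^q\bv{A\Pi}\right].
\end{align*}
Both then compute an orthonormal basis $\bv{Q}$ of the column span of $\bv{K}$, padded to $k$ columns if it has fewer. They return $\bv{Z}=\bv{Q}\bar{\bv{U}}_k$, where $\bar{\bv{U}}_k$ holds the top $k$ eigenvectors of $\bv{M}=\bv{Q}^T\bv{AA}^T\bv{Q}$, in order.

\subsection{Main Result}

\begin{theorem}[Main Theorem of \cite{MM}, with explicit constants]\label{main}
Let $1\le k\le\min\{n,d\}$, let $\epsilon,\delta\in(0,1)$, and set $\ell=\log_2(16dk^5/\delta^3)$. Run Algorithm 1 with $q\ge2\lceil3\ell/\epsilon\rceil$, or Algorithm 2 with $q\ge2\lceil\ell\sqrt{3/\epsilon}\,\rceil$. With probability at least $1-\delta$, the output satisfies \eqref{frob}, \eqref{spec}, and \eqref{vec}. Up to lower order terms, the runtime is $O(\nnz(\bv{A})kq)$.
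\end{theorem}

For $\delta=1/100$, or $\delta$ inverse polynomial in $d$, the iteration counts are $O(\log d/\epsilon)$ and $O(\log d/\sqrt{\epsilon})$. Section \ref{sec:time} accounts for the runtime and Section \ref{sec:error} proves accuracy.

\subsection{Comparison to Earlier Proofs}

The proof in \cite{MM} rests on a three part lemma about Frobenius norm error. The first part applies a sketching theorem to a polynomial in $\bv{A}$. The second splits $\bv{A}$ into inner and outer matrices, reapplies the first argument to the outer one, and extends $\bv{Z}$ a column at a time. The third builds a further comparison basis from two groups of columns, with a case analysis on their sizes. A theorem of Gu \cite{Gu} then converts Frobenius error to spectral error.

Here the two displayed inequalities in the proof of Lemma \ref{mainlemma} replace all three parts. We need no sketching theorem, matrix splitting, or perturbation theory. The only matrix theorems we quote are the Courant--Fischer and Ky Fan principles. We also drop the assumption, made in the proof in \cite{MM}, that $1/\epsilon$ is polynomial in $d$.

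Several ingredients are borrowed. From \cite{MM} we keep the two cutoffs around $\sigma_{k+1}$, and the idea of deriving \eqref{spec} from the vectors above the upper cutoff. Choosing starting vectors with prescribed zero coordinates is a classical device in gap dependent analysis \cite{Saad}, also used in \cite{Gu,WZZ}. Closest to our lemma is an observation of Arrieta Zuccalli and Massey \cite[Remark 3.3]{AM}, which we describe next. Our contribution is a direct, gap independent form of their inequalities for the computed subspace, and the short passage from it to the whole theorem.

\section{Background and Intuition}

Write $\lambda_j=\sigma_j^2$, and let $\theta_i=\bv{z}_i^T\bv{AA}^T\bv{z}_i$ be the $i^{\text{th}}$ \emph{Ritz value}. Suppose that $\lambda_1,\dots,\lambda_m$ lie well above $\lambda_{k+1}$, that $\lambda_{m+1},\dots,\lambda_{k+w}$ lie close to it, and that the rest lie well below. A low degree polynomial can separate the top group from $\lambda_{k+1}$, and $\lambda_{k+1}$ from the bottom group. So an idealized iteration would produce a $k$ dimensional space that contains $\bv{u}_1,\dots,\bv{u}_m$ and lies in the span of $\bv{u}_1,\dots,\bv{u}_{k+w}$. As noted in \cite{AM}, for such a space Cauchy interlacing gives
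\[
\theta_i=\lambda_i\quad(i\le m),\qquad\qquad \theta_i\ge\lambda_{i+w}\quad(i\le k).
\]
These inequalities are all that we need. Each loss $\lambda_i-\theta_i$ is at most the width of the middle group. Moreover, the bounds on the losses telescope to $w$ such widths, which can be charged to $\lambda_{k+1},\dots,\lambda_{k+w}$.

In \cite{AM} the inequalities are transferred to nearby subspaces through principal angles, with error terms proportional to $\lambda_1$. We avoid the transfer altogether. Interlacing is proved by forcing $k-i$ coordinates to vanish, and a coordinate that vanishes in the singular basis stays zero throughout the iteration. We can therefore impose the conditions on the \emph{starting} vectors.

\section{Preliminaries}

\subsection{Singular Values and Ritz Values}

Extend $\bv{v}_1,\dots,\bv{v}_r$ to an orthonormal basis of $\R^d$, and write $x_j=\bv{v}_j^T\bv{x}$ for $\bv{x}\in\R^d$. Since $\theta_i$ is the $i^{\text{th}}$ eigenvalue of $\bv{M}$, the Courant--Fischer principle gives
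\begin{equation}\label{cf}
\theta_i=\max_{\substack{\mathcal{Y}\subseteq\spn(\bv{Q})\\ \dim\mathcal{Y}=i}}\ \min_{\bv{0}\ne\bv{y}\in\mathcal{Y}}\frac{\norm{\bv{A}^T\bv{y}}_2^2}{\norm{\bv{y}}_2^2}.
\end{equation}
Maximizing over all $i$ dimensional subspaces of $\R^n$ gives $\lambda_i$ instead, so $\theta_i\le\lambda_i$. Ky Fan's principle states that $\sum_{i\le l}\norm{\bv{A}^T\bv{y}_i}_2^2\le\sum_{i\le l}\lambda_i$ for any orthonormal $\bv{y}_1,\dots,\bv{y}_l$. See \cite{Bha} for both principles.

\begin{lemma}[Low-Rank Error from Ritz Values]\label{ritz}
For every $0\le l\le k$,
\[
\norm{\bv{A}-\bv{ZZ}^T\bv{A}}_F^2=\norm{\bv{A}-\bv{A}_k}_F^2+\sum_{i\le k}(\lambda_i-\theta_i),
\qquad
\norm{\bv{A}-\bv{ZZ}^T\bv{A}}_2^2\le\lambda_{l+1}+\sum_{i\le l}(\lambda_i-\theta_i).
\]
\end{lemma}
\begin{proof}
Both sides of the identity equal $\norm{\bv{A}}_F^2-\sum_{i\le k}\theta_i$. For the inequality, it suffices to bound $\norm{\bv{A}^T\bv{y}}_2^2$ for unit $\bv{y}$ orthogonal to $\spn(\bv{Z})$. Apply Ky Fan's principle to $\bv{z}_1,\dots,\bv{z}_l,\bv{y}$.
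\end{proof}

\subsection{Random Initialization}

We use one property of $\bv{\Pi}$, a form of the good starting block condition of \cite{MMM}. This lemma and the next are elementary, and both are proved in Appendix \ref{app}.

\begin{lemma}[Random Start]\label{start}
Let $L=8dk^4/\delta^3$. With probability at least $1-\delta$, $\bv{\Pi}$ has rank $k$ and
\begin{equation}\label{good}
\norm{\bv{x}}_2^2\le L\sum_{j\le k}x_j^2\qquad\text{for all }\bv{x}\in\spn(\bv{\Pi}).
\end{equation}
\end{lemma}

\subsection{Polynomial Filters}

Call a polynomial $\phi(\lambda)$ \emph{available} to Algorithm 1 if it is a scalar multiple of $\lambda^q$, and to Algorithm 2 if it has degree at most $q$. In either case $\phi(\bv{AA}^T)\bv{A}$ maps $\spn(\bv{\Pi})$ into $\spn(\bv{Q})$. The next lemma is the only step of the error analysis that distinguishes the algorithms.

\begin{lemma}[Filter]\label{filter}
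Let $\gamma\in(0,1]$, $R\ge1$, $b>0$, and $a\ge(1+\gamma)b$. Set $t=\lceil\log_2(2R)/\gamma\rceil$ for Algorithm 1 and $t=\lceil\log_2(2R)/\sqrt{\gamma}\,\rceil$ for Algorithm 2. If $q\ge2t$, some available $\phi$ satisfies
\[
\phi(\lambda)\ge1\ \text{ for }\lambda\ge a,\qquad\qquad (a-\lambda)\,\phi(\lambda)^2\le\frac{\gamma b}{R}\ \text{ for }0\le\lambda\le b.
\]
\end{lemma}

\section{Implementation and Runtimes}\label{sec:time}

As in \cite{MM}, we work in exact arithmetic and charge cubic time for the eigendecomposition of $\bv{M}$. Building $\bv{K}$ takes $2q+1$ products of $\bv{A}$ or $\bv{A}^T$ with a block of $k$ vectors, or $O(\nnz(\bv{A})kq)$ time. If $\bv{K}$ has $c$ columns, computing $\bv{Q}$, $\bv{M}$, and $\bv{Z}$ takes a further $O(\nnz(\bv{A})c+nc^2+c^3)$. Here $c=k$ for Algorithm 1 and $c=k(q+1)$ for Algorithm 2. The total is $O(\nnz(\bv{A})kq+nc^2+c^3)$, and the last two summands are the lower order terms of Theorem \ref{main}.

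\section{Error Bounds}\label{sec:error}

Condition on the event of Lemma \ref{start}. The rest of the proof is deterministic. Set
\[
\tau=\lambda_{k+1},\qquad\gamma=\epsilon/3,\qquad R=kL.
\]
Then $\log_2(2R)=\ell$, so the hypothesis of Theorem \ref{main} is exactly the condition $q\ge2t$ of Lemma \ref{filter}.

Suppose first that $\tau=0$, so $r\le k$. By \eqref{good}, $\bv{x}\mapsto(x_1,\dots,x_k)$ maps $\spn(\bv{\Pi})$ onto $\R^k$. Hence $\spn(\bv{K})=\spn(\bv{A})$, the $\bv{z}_i$ are exact singular vectors, and all three errors are zero. From now on $\tau>0$.

\subsection{Main Approximation Lemma}

\begin{lemma}[Approximate Interlacing]\label{mainlemma}
Let $m\le k$ count the indices $j$ with $\lambda_j\ge(1+\gamma)\tau$, and let $w$ count the indices $j>k$ with $\lambda_j>\tau/(1+\gamma)$. For both algorithms:
\begin{enumerate}
\item $\theta_i\ge\lambda_i-\gamma\tau/k$ for all $i\le m$,
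\item $\theta_i\ge\lambda_{i+w}-\gamma\tau/k$ for all $i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$. Take $(s,b)=(0,\tau)$ for Property 1 and $(s,b)=(w,\tau/(1+\gamma))$ for Property 2, and let $a=\lambda_{\min\{i+s,\,k\}}$. In both cases $a\ge(1+\gamma)b$, and $\lambda_j\le b$ for all $j>k+s$. Let $\phi$ be the polynomial from Lemma \ref{filter}.

Since $\spn(\bv{\Pi})$ has dimension $k$, it has an $i$ dimensional subspace $\mathcal{X}$ satisfying the $k-i$ linear conditions $x_j=0$ for $i+s<j\le k+s$. Take $\bv{x}\in\mathcal{X}$, and put $\bv{y}=\phi(\bv{AA}^T)\bv{Ax}=\sum_{j\le r}\sigma_j\phi(\lambda_j)x_j\bv{u}_j$.

If $j\le k$ and $x_j\ne0$, then $j\le\min\{i+s,k\}$, so $\lambda_j\ge a$ and $\phi(\lambda_j)\ge1$. With \eqref{good}, this gives
\begin{equation}\label{lower}
\norm{\bv{y}}_2^2=\sum_j\lambda_j\phi(\lambda_j)^2x_j^2\ \ge\ a\sum_{j\le k}x_j^2\ \ge\ \frac{a}{L}\norm{\bv{x}}_2^2.
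\end{equation}
In the next sum, the terms with $j\le i+s$ are nonpositive and those with $i+s<j\le k+s$ vanish. The remaining terms have $\lambda_j\le b\le a$ and $\lambda_{i+s}-\lambda_j\le a-\lambda_j$. So by Lemma \ref{filter} and \eqref{lower},
\begin{equation}\label{upper}
\lambda_{i+s}\norm{\bv{y}}_2^2-\norm{\bv{A}^T\bv{y}}_2^2=\sum_j(\lambda_{i+s}-\lambda_j)\,\phi(\lambda_j)^2\,\lambda_jx_j^2\ \le\ \frac{\gamma b}{R}\,a\norm{\bv{x}}_2^2\ \le\ \frac{\gamma bL}{R}\norm{\bv{y}}_2^2.
\end{equation}
By \eqref{lower} the map $\bv{x}\mapsto\bv{y}$ is injective, so it carries $\mathcal{X}$ to an $i$ dimensional subspace of $\spn(\bv{Q})$. Using that subspace in \eqref{cf} gives $\theta_i\ge\lambda_{i+s}-\gamma bL/R\ge\lambda_{i+s}-\gamma\tau/k$.
\end{proof}

\subsection{Error Bounds for Both Algorithms}

The values $\lambda_{m+1},\dots,\lambda_{k+w}$ lie between $\tau/(1+\gamma)\ge(1-\gamma)\tau$ and $(1+\gamma)\tau$. Therefore
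\begin{equation}\label{window}
\lambda_i-\lambda_j\le2\gamma\tau\qquad\text{whenever } m<i\le j\le k+w.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Spectral norm error.} Apply Lemma \ref{ritz} with $l=m$. By the definition of $m$ and Property 1,
\[
\norm{\bv{A}-\bv{ZZ}^T\bv{A}}_2^2\le\lambda_{m+1}+m\gamma\tau/k\le(1+2\gamma)\tau\le(1+\epsilon)^2\norm{\bv{A}-\bv{A}_k}_2^2.
\]

\emph{Frobenius norm error.} Use Property 1 for $i\le m$, Property 2 for $i>m$, and then \eqref{window}:
\[
\sum_{i\le k}(\lambda_i-\theta_i)\ \le\ \gamma\tau+\sum_{i=m+1}^k(\lambda_i-\lambda_{i+w})\ =\ \gamma\tau+\sum_{j=1}^w(\lambda_{m+j}-\lambda_{k+j})\ \le\ \gamma\tau+2\gamma w\tau.
\]
The equality comes from splitting $\lambda_{m+1}+\dots+\lambda_{k+w}$ in two ways, after index $k$ and after index $m+w$. Now $\norm{\bv{A}-\bv{A}_k}_F^2=\sum_{j>k}\lambda_j$ is at least $\tau$, and by the definition of $w$ it is at least $w\tau/2$. So Lemma \ref{ritz} gives
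\[
\norm{\bv{A}-\bv{ZZ}^T\bv{A}}_F^2\le(1+5\gamma)\norm{\bv{A}-\bv{A}_k}_F^2\le(1+\epsilon)^2\norm{\bv{A}-\bv{A}_k}_F^2.
\]

\emph{Per vector error.} By Property 1 when $i\le m$, and by Property 2 and \eqref{window} when $m<i\le k$,
\[
0\le\lambda_i-\theta_i\le2\gamma\tau+\gamma\tau/k\le\epsilon\sigma_{k+1}^2.\qedhere
\]
\end{proof}

\section{Faster Convergence for Decaying Spectra}

The same two inequalities recover the gap dependent bound of \cite[Section 7]{MM}, which is not needed for Theorem \ref{main}. Let $\bv{\Pi}$ have $p$ columns, where $k\le p<r$ and $\sigma_k>\sigma_{p+1}$, and apply Lemma \ref{start} with $p$ in place of $k$. For $i\le k$, impose $x_j=0$ for $i<j\le p$, and use Lemma \ref{filter} with
\[
a=\lambda_i,\qquad b=\lambda_{p+1},\qquad\gamma=\min\{1,\sigma_k/\sigma_{p+1}-1\},\qquad R=kL/\epsilon.
\]
Then \eqref{lower} and \eqref{upper} hold with $s=0$ and with $p$ replacing $k$ in the index ranges. Hence $\theta_i\ge\lambda_i-\epsilon\tau/k$ for all $i\le k$. This gives \eqref{vec}, and Lemma \ref{ritz} with $l=k$ gives \eqref{frob} and \eqref{spec}. For constant $\delta$, Algorithm 1 needs $O(\log(d/\epsilon)/\gamma)$ iterations and Algorithm 2 needs $O(\log(d/\epsilon)/\sqrt{\gamma})$.

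\appendix
\section{Appendix}\label{app}

\subsection*{Random Initialization}

\begin{proof}[Proof of Lemma \ref{start}]
The argument is standard. The matrix $\bv{H}=[\bv{v}_1,\dots,\bv{v}_k]^T\bv{\Pi}$ is a $k\times k$ standard Gaussian matrix. Almost surely it is invertible, and so $\bv{\Pi}$ has rank $k$. Every $\bv{x}\in\spn(\bv{\Pi})$ equals $\bv{\Pi H}^{-1}(x_1,\dots,x_k)^T$, so it suffices to show that $\norm{\bv{\Pi}}_F^2\norm{\bv{H}^{-1}}_F^2\le L$.

By Markov's inequality, $\norm{\bv{\Pi}}_F^2\le2dk/\delta$ except with probability $\delta/2$. Column $j$ of $\bv{H}^{-1}$ has inner product $1$ with row $j$ of $\bv{H}$ and is orthogonal to the other rows. Its norm is thus $1/|\eta_j|$, where $\eta_j$ is the component of row $j$ along a unit normal to the other rows. By independence of the rows, $\eta_j\sim\mathcal{N}(0,1)$. The Gaussian density is below $1/2$, so $\Pr[|\eta_j|<\delta/(2k)]\le\delta/(2k)$. A union bound gives $\norm{\bv{H}^{-1}}_F^2\le4k^3/\delta^2$ except with probability $\delta/2$. The product of the two bounds is $L$.
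\end{proof}

\subsection*{Polynomial Filters}

The filter has two factors. The first is the usual one. The second is a weighted polynomial of the kind used in single vector analysis \cite{KW}, and its only role is to keep $1/\epsilon$ out of the logarithm.

\begin{proof}[Proof of Lemma \ref{filter}]
We choose polynomials $f$ and $g$ such that:
\begin{itemize}
\item on $[0,1]$, $|f(\xi)|\le1$ and $(1-\xi)g(\xi)^2\le\gamma$;
\item on $[1,\infty)$, $f$ is increasing, $f(\xi)\ge\xi$, and $g(\xi)\ge1$; also $f(1+\gamma)\ge R$.
\end{itemize}
Then $\phi(\lambda)=f(\lambda/b)\,g(\lambda/a)/f(a/b)$ is at least $1$ for $\lambda\ge a$. Since $f(a/b)$ is at least both $R$ and $a/b$, for $\lambda\in[0,b]$ we have $(a-\lambda)\phi(\lambda)^2\le\gamma a/f(a/b)^2\le\gamma b/R$. In both constructions we use $1+u\ge2^u$ for $u\in[0,1]$.

For Algorithm 1, take $f(\xi)=\xi^t$ and $g(\xi)=\xi^{q-t}$, so that $\phi(\lambda)=(\lambda/a)^q$. Then $f(1+\gamma)\ge2^{\gamma t}\ge R$, and on $[0,1]$ we have $(1-\xi)g(\xi)^2\le(1-\xi)\xi^t\le1/t\le\gamma$. The other conditions are immediate.

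For Algorithm 2, take $f=T_t$ and $g=U_{t-1}/t$, where $T_t$ and $U_{t-1}$ are the Chebyshev polynomials of the first and second kind. Then $\phi$ has degree $2t-1\le q$, and
\[
f(\cos\omega)=\cos t\omega,\quad g(\cos\omega)=\frac{\sin t\omega}{t\sin\omega},\quad f(\cosh\omega)=\cosh t\omega,\quad g(\cosh\omega)=\frac{\sinh t\omega}{t\sinh\omega}.
\]
On $[0,1]$, the first two formulas give $|f|\le1$ and $(1-\xi)g(\xi)^2\le(1-\xi^2)g(\xi)^2\le1/t^2\le\gamma$. On $[1,\infty)$, the last two show that $f$ is increasing, $f(\xi)\ge\xi$, and $g\ge1$. Finally, if $\cosh\omega=1+\gamma$ with $\omega>0$, then $e^\omega=1+\gamma+\sqrt{2\gamma+\gamma^2}\ge1+\sqrt{\gamma}\ge2^{\sqrt{\gamma}}$. Hence $f(1+\gamma)\ge e^{t\omega}/2\ge2^{t\sqrt{\gamma}-1}\ge R$.
\end{proof}

\end{document}
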